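\documentclass[11pt]{article}
\usepackage{palatino,amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.15in]{geometry}

\newcommand{\ba}{\bar\alpha}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{An elementary proof of the fluctuation--dissipation\\
  relations for learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A learner that follows a moving target settles into a steady
  error. What does this error say about its learning curve?  Nemenman
  answered with three formulas, for a drifting, a diffusing, and an
  oscillating target. We give a short derivation that rests on the
  monotonicity of the restoring force and on Taylor's formula, with no
  Fokker--Planck equation, stochastic calculus, or ergodic theorem. It
  also shows that the steady states exist, are unique, and attract all
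  initial conditions. The first two formulas are proved as originally
  stated. The third is false as an equality; we prove the exact
  identity that replaces it and find precisely when it holds
  asymptotically. Discontinuous forces, for which only the second
  formula survives, are treated separately with It\^o's formula.
\end{abstract}

\section{Introduction}

Animals can adjust to a new environment faster than an experimenter
can watch them do so. This happens in the visual system of the fly
\citep{fairhall} and in the foraging of rats \citep{gallistel}, and it
makes {\em learning curves} hard to measure. One remedy is to keep the
environment moving and to record how far the animal lags behind. For
perceptrons, \citet{vicente} related the exponent of this residual
error to that of the learning curve. \citet{nemenman} proposed such a
measurement as a way of telling Bayesian learners apart, and computed
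the steady error for three motions of the target. That paper has no
formally stated theorem. We take these three {\em
  fluctuation--dissipation relations}, from its Section~4.2, to be its
main result.

The original derivations are brief because they are formal. They
assume that a steady state is reached, and, for a diffusing target,
they read this state off the Fokker--Planck equation. The real work
lies in the theorem behind the last step, since for a general
diffusion a solution of the stationary equation need not be an
invariant measure \citep{lee}. The rigorous routes known to us go
through scale functions and speed measures \citep{ito}, martingale
problems \citep{echeverria}, a dual diffusion in the sense of
\citet{siegmund}, or gradient flows of measures \citep{ambrosio}.

We replace this machinery by two observations. First, learners
watching the same target forget their initial differences, so it is
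enough to exhibit one solution for each motion. Second, over a short
time a diffusing target changes the claimed distribution function of
the error by one Taylor term, and learning changes it by the opposite
term.

The ingredients are borrowed. Driving two copies of a system by one
signal is the usual synchronous coupling, and the contraction of
monotone flows and of their implicit Euler steps is classical
\citep{brezis}. The balance of drift and diffusion goes back to
\citet{einstein}. Alternating Gaussian noise with an implicit step is
the proximal Langevin algorithm \citep{pereyra,bernton,wibisono}. The
closest work in method is that of \citet{bernton}, who proves
convergence of this scheme using the theory of Wasserstein gradient
flows. We instead add up Taylor errors, as in Lindeberg's proof of the
central limit theorem [see \citet{trotter}]. Our contribution is to
combine these ideas at the level of distribution functions, where each
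step takes a few lines, and to correct the periodic relation.

We first state the model and the result, and then prove it in
Section~\ref{sec:proof}. That section covers every learner analyzed in
the original paper. The Appendix deals with the remaining exponents
that the paper allows in principle.

\section{The basics of tracking}
\label{sec:basics}

Let $\ba$ be the target, $\alpha$ its estimate, and
$\Delta=\alpha-\ba$ the error. For a fixed target, the learning curve
$\Lambda\propto\Delta^2$ is taken to obey
$d\Lambda/dN\propto-\Lambda^\nu$, where $N$ counts the samples. The
exponent $\nu>0$ labels the learner. The principal examples in
\citet{nemenman} are a choice among finitely many models ($\nu=1$), a
parametric or nested family ($\nu=2$), and a nonparametric one
($\nu=3$), and all learners analyzed there have $\nu\ge1$. With samples
arriving at a constant rate, the error then relaxes under the {\em
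  restoring force}
\begin{equation}
  f(x)=\zeta\,{\rm sign}(x)\,|x|^{2\nu-1},\qquad \zeta>0.
\end{equation}
The modeling assumption of that paper, which is also our starting
point, is that the same force acts when the target moves with velocity
$v$. That is, $\dot\Delta=-f(\Delta)-v$. The integrated form,
\begin{equation}
  \Delta(t)=\Delta(0)-\int_0^t f(\Delta(s))\,ds-[\ba(t)-\ba(0)],
  \label{eq:model}
\end{equation}
makes sense for every continuous target, including a Brownian path.

We write $\E$ for an expectation and $\av{\cdots}$ for an average over
a period. A random $\Delta(0)$ is always independent of the target's
increments. Its distribution is {\em stationary} if $\Delta(t)$ has the
same distribution for all $t$. The result to be proved is that {\em the
  following three statements hold for every $\nu>1/2$}.

\medskip\noindent{\bf (a) Drift.} If $v=\cA>0$ is constant, then
every solution tends to
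\begin{equation}
  \Delta_\infty=-(\cA/\zeta)^{1/(2\nu-1)}.
  \label{eq:drift}
\end{equation}

\noindent{\bf (b) Diffusion.} If $\ba$ is a Brownian motion with
variance $\Omega>0$ per unit time, then there is exactly one stationary
distribution. Its density and its root mean square are
\begin{align}
  P(x)&=\frac{\nu}{\Gamma(\frac1{2\nu})}
  \left(\frac{\zeta}{\nu\Omega}\right)^{1/(2\nu)}
  \exp\left\{-\frac{\zeta|x|^{2\nu}}{\nu\Omega}\right\},
  \label{eq:P}\\
  \Delta_{\rm rms}&=\left\{\nu^{1/\nu}\,
    \frac{\Gamma(\frac3{2\nu})}{\Gamma(\frac1{2\nu})}\right\}^{1/2}
  \left(\frac\Omega\zeta\right)^{1/(2\nu)}.
  \label{eq:rms}
\end{align}
Every solution converges to $P$ in distribution, and
$\E\,\Delta(t)^2\to\Delta_{\rm rms}^2$ if $\E\,\Delta(0)^2<\infty$.

\medskip\noindent{\bf (c) Oscillation.} If $\ba=\cA\sin\omega t$ with
$\cA,\omega>0$, then there is exactly one solution of period
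$2\pi/\omega$, and it attracts all others. It satisfies
\begin{equation}
  \av{|\Delta|^{4\nu-2}}=R\,\frac{(\cA\omega)^2}{2\zeta^2},\qquad
  1-2\epsilon\le R<1,\qquad
  \epsilon\equiv\frac1\cA\left(\frac{\cA\omega}{\zeta}\right)^{1/(2\nu-1)}.
  \label{eq:osc}
\end{equation}
At a fixed $\nu$, we have $R\to1$ if and only if $\epsilon\to0$.

\medskip Equations (\ref{eq:drift})--(\ref{eq:rms}) are exactly those
of \citet{nemenman}. The third relation appears there with $R=1$, which
by Eq.~(\ref{eq:osc}) can hold only as a limit. For $0<\nu\le1/2$ the
first and the third relations fail or lose their meaning, while
Eqs.~(\ref{eq:P}, \ref{eq:rms}) still describe the unique stationary
distribution (see Appendix~\ref{app}).

\section{Different motions of the target}
\label{sec:proof}

Throughout this section $\nu>1/2$, so that $f$ is continuous and
strictly increasing. Equation~(\ref{eq:model}) is the ordinary
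differential equation $\dot\alpha=-f(\alpha-\ba(t))$, and it has a local
solution by Peano's theorem. The solution extends to any interval
$[0,T]$, because $|\alpha|$ cannot grow while it exceeds
$\max_{[0,T]}|\ba|$.

\subsection{Forgetting the initial condition}
\label{sec:forget}

Let $\Delta$ and $\Delta^*$ be solutions for the same target. We claim
that {\em $|\Delta-\Delta^*|$ never increases, and it tends to zero if
  $\Delta^*$ spends an infinite total time in some compact interval
  $I$.}

Indeed, the target cancels from $w=\Delta-\Delta^*$, leaving
\begin{equation}
  \dot w=-[f(\Delta^*+w)-f(\Delta^*)],
\end{equation}
so $w\dot w\le0$. Suppose that $|w|\ge\delta>0$ at all times. Whenever
$\Delta^*\in I$, the gap $|w|$ shrinks at a rate of at least
$c=\min_{x\in I,\,\pm}|f(x\pm\delta)-f(x)|>0$. The total time spent in
$I$ is thus at most $|w(0)|/c$, which proves the claim. In particular,
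solutions are unique and depend continuously on $\Delta(0)$.

\subsection{Drifting target}

The constant $\Delta^*=\Delta_\infty$ is a solution, since
$f(\Delta_\infty)=-\cA$. By Section~\ref{sec:forget} it attracts all
others. This proves (a).

\subsection{Diffusing target}
\label{sec:diff}

The normalization of $P$ and Eq.~(\ref{eq:rms}) are the cases $m=0,2$
of
\[
  \int_{-\infty}^\infty|x|^m{\rm e}^{-b|x|^{2\nu}}dx
  =\nu^{-1}b^{-(m+1)/(2\nu)}\,\Gamma\!\left(\tfrac{m+1}{2\nu}\right),
  \qquad b=\frac{\zeta}{\nu\Omega}.
\]
Let $F$ be the distribution function of $P$, and note that
$(\Omega/2)P'=-fP$. The function $fP$ is continuous and vanishes at
infinity, so $P'$ is bounded and uniformly continuous.

\paragraph{One step.} For $h>0$, let $J(y)=y+hf(y)$, and let $\xi$ be
a centered Gaussian of variance $\Omega h$. We claim that
\begin{equation}
  e(h)\equiv\sup_y\big|\E\,F(J(y)+\xi)-F(y)\big|=o(h),\qquad h\to0.
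  \label{eq:step}
\end{equation}
With $z=J(y)$, Taylor's formula and the mean value theorem give
\begin{align}
  \E\,F(z+\xi)-F(z)&=-hf(z)P(z)+o(h),\label{eq:blur}\\
  F(z)-F(y)&=+hf(y)P(u),\label{eq:sharpen}
\end{align}
for some $u$ between $y$ and $z$. The $o(h)$ is uniform in $z$, being
bounded by $\E[\xi^2\kappa(|\xi|)]$, where $\kappa$ is the (bounded)
modulus of continuity of $P'$. Now add the two lines. By continuity,
$f(y)P(u)-f(z)P(z)\to0$ uniformly on bounded sets of $y$. Since
$|y|\le|u|\le|z|$ and hence $P(u)\le P(y)$, the magnitude of this
difference is also at most $2\sup_{|x|\ge|y|}|f(x)|P(x)$, which is
small for large $|y|$ regardless of $h$. This proves
Eq.~(\ref{eq:step}).

\paragraph{Many steps.} Let $\Delta^*$ be the solution with
$\Delta^*(0)$ drawn from $P$. Fix $t>0$, put $h=t/n$ and
$\xi_k=\ba(kh)-\ba(kh-h)$, and define
\begin{equation}
  X_0=\Delta^*(0),\qquad J(X_k)=X_{k-1}-\xi_k.
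  \label{eq:euler}
\end{equation}
The map $J$ is an increasing bijection of the line, and $\xi_k$ is
independent of $X_{k-1}$. So the distribution function of $X_k$ obeys
$F_k(y)=\E\,F_{k-1}(J(y)+\xi)$. Each step therefore adds at most $e(h)$
to $\sup|F_k-F|$, and
\begin{equation}
  \sup|F_n-F|\le n\,e(t/n)\to0,\qquad n\to\infty.
\end{equation}
By Eq.~(\ref{eq:model}), the values $\Delta^*(kh)$ satisfy the
recursion (\ref{eq:euler}) with the extra term
$r_k=\int_{kh-h}^{kh}[f(\Delta^*(kh))-f(\Delta^*(s))]\,ds$ on the
right. As $|J(x)-J(y)|\ge|x-y|$, we get
\begin{equation}
  |X_n-\Delta^*(t)|\le\sum_{k=1}^n|r_k|\to0
  \label{eq:conv}
\end{equation}
for every continuous path of the target, because $f(\Delta^*(s))$ is
uniformly continuous on $[0,t]$. Thus $\Delta^*(t)$ has the
distribution function $F$, and $P$ is stationary.

\paragraph{Other initial conditions.} Consider the event that
$\Delta^*$ spends only a finite time in each compact interval. On this
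event, the fraction of $[0,T]$ spent outside $[-M,M]$ tends to one as
$T\to\infty$. The mean of this fraction is $\int_{|x|>M}P\,dx$. By
Fatou's lemma, this integral bounds the probability of the event for
every $M$, so the probability is zero. Section~\ref{sec:forget} now
gives $\Delta-\Delta^*\to0$ almost surely for any solution $\Delta$.
Hence $\Delta(t)$ converges to $P$ in distribution, and no other
distribution is stationary. Finally,
$|\Delta-\Delta^*|\le|\Delta(0)-\Delta^*(0)|$. If
$\E\,\Delta(0)^2<\infty$, then $\Delta-\Delta^*\to0$ in mean square by
dominated convergence, and $\E\,\Delta(t)^2\to\Delta_{\rm rms}^2$. This
proves (b).

\subsection{Oscillating target}

Here $v=V\cos\omega t$ with $V=\cA\omega$. Put $M=\epsilon\cA$, so that
$f(M)=V$. Since $|\Delta|$ decreases whenever it exceeds $M$, evolution
over one period maps $[-M,M]$ continuously into itself. A fixed point
of this map gives a periodic solution $\Delta$ with $|\Delta|\le M$. By
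Section~\ref{sec:forget} it attracts all solutions, and so it is the
only periodic one.

The product $f(\Delta)\dot\Delta$ is the derivative of a periodic
function and averages to zero. Squaring $f(\Delta)+\dot\Delta=-v$
therefore gives the exact relation
\begin{equation}
  \zeta^2\av{|\Delta|^{4\nu-2}}+\av{\dot\Delta^2}=\frac{V^2}{2},
  \qquad\text{that is,}\qquad 1-R=\frac{2\av{\dot\Delta^2}}{V^2}.
  \label{eq:exact}
\end{equation}
As $v$ is not constant, neither is $\Delta$, and $R<1$. Multiplying the
same equation by $\dot\Delta$ instead and integrating by parts, we find
\begin{equation}
  \av{\dot\Delta^2}=-\av{v\dot\Delta}=\av{\dot v\Delta}\le\omega VM
  =\epsilon V^2.
  \label{eq:parts}
\end{equation}
This proves Eq.~(\ref{eq:osc}).\footnote{Averaging over a period is
  also the method of \citet{nemenman}. The calculation there treats
  $\dot\Delta\cos\omega t$ as a total derivative, which drops the
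  positive quantity in Eq.~(\ref{eq:parts}). As a check, for $\nu=1$
  the periodic solution is $\Delta=-V(\zeta\cos\omega
  t+\omega\sin\omega t)/(\zeta^2+\omega^2)$, so that
  $R=1/(1+\epsilon^2)$ with $\epsilon=\omega/\zeta$.}

It remains to see that $\epsilon\to0$ is necessary for $R\to1$. Since
$\av{f(\Delta)}=0$, the error vanishes somewhere. Hence
$\max|\Delta|\le(\pi/\omega)\av{|\dot\Delta|}\le\pi\cA\sqrt{1-R}$, by
the Cauchy--Schwarz inequality and Eq.~(\ref{eq:exact}). It follows
that
\begin{equation}
  R=2\,\av{|\Delta/M|^{4\nu-2}}\le
  2\left[\frac{\pi^2(1-R)}{\epsilon^2}\right]^{2\nu-1}.
  \label{eq:converse}
\end{equation}
Thus $R\to1$ forces $\epsilon\to0$, and (c) is proved.

\section{Discussion}

All three relations come from one fact: a larger error is corrected
faster. This makes every learner merge with a single reference
solution, which is a constant for drift, a fixed point of the period
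map for oscillation, and the solution started from $P$ for diffusion.
In the last case, the cancellation between Eqs.~(\ref{eq:blur}) and
(\ref{eq:sharpen}) does the job usually given to the theory of
diffusion processes. Whether a particular organism, or an exact
Bayesian filter, obeys Eq.~(\ref{eq:model}) is a separate question. It
is an assumption of the original work, and we have not addressed it.

The correction to the periodic relation matters for experiments,
because a small peak velocity does not make $R$ close to one. We have
$\epsilon^{2\nu-1}=\omega/(\zeta\cA^{2\nu-2})$. For parametric and
nonparametric learners, $\nu>1$, so shrinking the amplitude at a fixed
frequency sends $\epsilon\to\infty$, and then $R\to0$ by
Eq.~(\ref{eq:converse}). To measure $\nu$ with a sinusoidal stimulus,
one should instead lower the frequency until the error is much smaller
than the amplitude.

\appendix
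\section{Discontinuous restoring forces}
\label{app}

Let $0<\nu\le1/2$, and set $f(0)=0$. At $\nu=1/2$, the exponent in
Eq.~(\ref{eq:drift}) is undefined, and the moment in
Eq.~(\ref{eq:osc}) has order zero. For $\nu<1/2$, the force decreases
on each half-line, so $\Delta_\infty$ repels nearby solutions. A
periodic error must still reach zero, and it is then trapped there by
the diverging force, which makes its moment of order $4\nu-2<0$
infinite. So only the Brownian relation remains. We show that {\em $P$
  is still the unique stationary distribution}; Eq.~(\ref{eq:rms}) then
follows as before.

Equation~(\ref{eq:model}) is now read as a stochastic differential
equation in the weak sense. We use three general facts from
\citet[Sections 5.5, 3.7, and 3.4]{ks}, none of which concerns
stationary distributions. (i) A scalar equation with a locally
integrable drift and a constant nonzero noise coefficient has a weak
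solution up to explosion, unique in law, for every initial
distribution. There is no explosion here, because $f$ is bounded
outside $[-1,1]$. (ii) It\^o's formula holds for functions with a
locally absolutely continuous derivative. (iii) A continuous local
martingale that starts at zero and has quadratic variation
$\tau(t)\to\infty$ equals $B(\tau(t))$ for a standard Brownian motion
$B$.

For uniqueness, let $\mu$ be stationary. Take a continuous, compactly
supported $g$ with $\int gP\,dx=0$, and, as in the method of
\citet{stein}, define $\phi$ by
\begin{equation}
  \phi'(x)=\frac{2}{\Omega P(x)}\int_{-\infty}^x g(y)P(y)\,dy.
\end{equation}
Then $\phi'$ is absolutely continuous with compact support, $\phi$ is
bounded, and $(\Omega/2)\phi''-f\phi'=g$ away from zero. By (ii), the
solution started from $\mu$ satisfies
$0=\E\,\phi(\Delta(t))-\E\,\phi(\Delta(0))=t\int g\,d\mu$. Thus $\mu$
annihilates every test function that $P\,dx$ does. The two measures
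are proportional, and hence equal.

For stationarity, we smooth the force. For $0\le\delta\le1$, put
\[
  U_\delta(x)=\frac{\zeta}{2\nu}(x^2+\delta^2)^\nu,\quad
  f_\delta=U_\delta',\quad
  P_\delta\propto{\rm e}^{-2U_\delta/\Omega},\quad
  S_\delta(x)=\int_0^x{\rm e}^{2U_\delta(y)/\Omega}dy,
\]
with $P_\delta$ normalized, and let $\Delta_\delta$ be the error under
the force $f_\delta$. For $\delta>0$ this force is bounded, has the
sign of $x$, and is Lipschitz with some constant $L$. Equation
(\ref{eq:step}) holds for it with the same proof. When $hL<1$, the map
$J$ is an increasing bijection with $|J(x)-J(y)|\ge(1-hL)|x-y|$, so the
bound in Eq.~(\ref{eq:conv}) only acquires a factor
$(1-hL)^{-n}\to{\rm e}^{Lt}$. Hence $P_\delta$ is stationary. That is,
for bounded continuous $g$,
\begin{equation}
  \int P_\delta(x)\,\E_x\,g(\Delta_\delta(t))\,dx
  =\int P_\delta(x)\,g(x)\,dx,\qquad\delta>0,
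  \label{eq:smooth}
\end{equation}
where $\E_x$ refers to the initial value $x$.

To pass to the limit, we use the classical time change representation
\citep{ito}. For every $\delta\ge0$, (ii) shows that
$S_\delta(\Delta_\delta(t))-S_\delta(x)$ is a local martingale with
quadratic variation $\tau_\delta=\Omega\int_0^t
S_\delta'(\Delta_\delta(s))^2ds\ge\Omega t$. By (iii),
$\Delta_\delta(t)$ is distributed as $Y_\delta(\tau_\delta)$, where
\begin{equation}
  Y_\delta(u)=S_\delta^{-1}\big(S_\delta(x)+B(u)\big),\qquad
  \int_0^{\tau_\delta}\frac{du}{\Omega\,S_\delta'(Y_\delta(u))^2}=t.
\end{equation}
The integrand is positive and continuous, and its integral over
$[0,\infty)$ diverges by the recurrence of $B$, so the second equation
determines $\tau_\delta$. Use the same $B$ for all $\delta$. As
$\delta\to0$, both $Y_\delta$ and the integrand converge to their
values at $\delta=0$, uniformly on bounded intervals of $u$. Therefore
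$\tau_\delta\to\tau_0$ and $Y_\delta(\tau_\delta)\to Y_0(\tau_0)$ almost
surely, and $\E_x\,g(\Delta_\delta(t))\to\E_x\,g(\Delta_0(t))$ boundedly
for every $x$. Also $P_\delta\to P$ in $L^1$ by dominated convergence.
Thus Eq.~(\ref{eq:smooth}) holds at $\delta=0$, and $P$ is stationary.

\end{document}
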